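# C-Components in Feedback Systems: Constraints and Causal Effects with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of an acyclic causal model with hidden variables is a product of factors, one for each confounded component. These factors yield the model's Verma constraints and its identifiable causal effects. Feedback destroys the product, and existing nonparametric graphical methods treat each loop as indivisible. This paper shows that the factors can be recovered inside loops. We consider smooth nonlinear systems with arbitrary hidden confounders and one instrument per equation. Under a generic condition on the instruments, the factor of a confounded set is identified if and only if the procedure of Tian and Pearl reaches that set in the cyclic graph. Generically, these factors can be found without knowing the graph. We also show that the two rules of the procedure, stated for differential forms, account for all polynomial equality constraints of the model.

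## 1 Introduction

Hidden variables can impose constraints that are not conditional independencies. In the graph $V_1\to V_2\to V_3\to V_4$ with a hidden common cause of $V_2$ and $V_4$, the quantity

$$\int P(v_4|v_1,v_2,v_3)\,P(v_2|v_1)\,dv_2 \tag{1}$$

is the effect of $V_3$ on $V_4$, and so cannot vary with $v_1$ [Robins, 1986, Verma and Pearl, 1990]. Tian and Pearl (2002) derived such constraints by alternating two operations: marginalizing to an ancestral set, and extracting the factor of a confounded component, or *c-component*. Their procedure underlies the nested Markov model [Richardson et al., 2023]. In acyclic graphs it finds every identifiable causal effect [Huang and Valtorta, 2006, Shpitser and Pearl, 2006] and, for discrete variables, every equality constraint [Evans, 2018].

Now let the treatment $V_3$ respond to the outcome $V_4$, through an edge $V_4\to V_3$. The derivation of (1) breaks down. The independence criterion for nonlinear feedback, $\sigma$-separation [Forré and Mooij, 2017, Mooij and Claassen, 2020], cannot tell whether an edge $V_1\to V_4$ is present. The identification algorithm of Forré and Mooij (2019) merges c-components that share a loop, and cannot split $\{V_2,V_3,V_4\}$.

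Methods that do look inside loops restrict the equations. They assume linearity [Masten, 2018; arXiv:2612.18781], or a single scalar error per equation that enters through an index [Matzkin, 2008, Berry and Haile, 2018]. The index models allow all errors to be dependent, so they neither contain nor are contained in the models studied here.

We adopt the usual design for simultaneous equations, in which each equation has its own instrument. We assume no linear or index structure, and no bound on the dimension of the hidden variables. For generic models we prove the following.

- The factor of a confounded set is identified exactly when the Tian–Pearl operations reach it in the cyclic graph (Theorems 1 and 3). Verma constraints therefore extend to the inside of loops.
- The acyclic criterion for identifying a causal effect is always necessary. It is sufficient whenever the intervention breaks the loops upstream of the outcome, and in further cases, but not in all (Theorem 4).
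- The reachable sets, their factors and their parents are determined by the distribution alone (Theorem 2).

Theorem 5, which needs no genericity, is a counterpart of Evans's completeness theorem for feedback.

Several ingredients come from earlier work. The Jacobian formula for the density is classical; Spirtes (1995) used it to show that d-separation fails under nonlinear feedback. Our condition on the instruments is a completeness condition in the sense of Newey and Powell (2003), and Andrews (2017) studied the genericity of such conditions. Resolving a factorization by normalization is familiar from measurement error models [Hu and Schennach, 2008]. Our use of hidden signs adapts constructions of Shpitser and Pearl (2006) and Evans (2018). The main new steps are Lemmas 4 and 6.

Section 2 defines the models, and Section 3 recovers the factor of a c-component. Section 4 derives constraints and recovers structure. Section 5 proves the completeness results, and Section 6 concludes.

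## 2 Feedback Models with Hidden Variables

Let $G$ be a directed graph on the observed variables $V=\{V_1,\dots,V_n\}$, which we identify with their indices. Cycles are allowed, but self-loops are not. The graph also has mutually independent hidden roots $U$, with arbitrary ranges and any number of children. We write $i\leftrightarrow j$ when $i\ne j$ share a hidden parent.

For $C\subseteq V$, the subgraph $G_C$ keeps the directed and bidirected edges within $C$. Its *c-components* are its connected components under bidirected edges. A set $S$ is *c-connected* if $G_S$ has exactly one c-component. A set $A\subseteq C$ is *ancestral* in $G_C$ if no directed edge leads from $C\setminus A$ into $A$. We write $Pa(S)$ for $S$ together with its parents in $V$.

Each $V_i$ takes values in $[0,1]$ and has an observed instrument $Z_i\in[0,1]$, which enters only its equation. The vector $Z$ has full support.

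Let $\Phi_i$ be the space of $C^2$ functions $\varphi$ on $[0,1]^V$ that depend only on $v_{Pa(i)}$, vanish at $v_i=0$, and equal a constant $m(\varphi)$ at $v_i=1$. We call $m(\varphi)$ the *mass* of $\varphi$, and write $\|\varphi\|$ for the $C^2$ norm.

A *formal model* assigns to each $i$ a function $F_i(\cdot\,;z_i,u)\in\Phi_i$ of mass 1. It depends on $u$ only through the hidden parents of $i$. As a map into $\Phi_i$, it is bounded, measurable in $u$, and continuous in $z_i$ uniformly in $u$. The model is *regular* if all principal minors of the matrix $(\partial_kF_i)=(\partial F_i/\partial v_k)$ are bounded below by a positive constant.

In a regular model $F_i$ is a distribution function in $v_i$, and the data solve

$$F_i(V;Z_i,U)=\epsilon_i,\qquad i=1,\dots,n. \tag{2}$$

Here the $\epsilon_i$ are uniform on $[0,1]$, and $\epsilon_1,\dots,\epsilon_n,U,Z$ are independent. Solving the $i$th equation for $V_i$ gives the usual form $V_i=f_i(\text{parents},Z_i,U,\epsilon_i)$. Regularity holds, for example, if the densities $\partial_iF_i$ are bounded away from zero and $\sum_k|\partial f_i/\partial v_k|\le\rho<1$.

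Fix $S\subseteq V$ and the values $v_{V\setminus S},z,u$. The map $v_S\mapsto(F_i)_{i\in S}$ of $[0,1]^S$ into itself is injective, because a differentiable map on a rectangle whose Jacobian has positive principal minors is injective [Gale and Nikaidô, 1965]. It is onto by the Poincaré–Miranda theorem. So every intervention leaves a unique solution. By a change of variables, the density of $V_S$ given $z$, when the other variables are set to $v_{V\setminus S}$, is

$$Q[S](v;z_S)=E\det(\partial_kF_i)_{i,k\in S}, \tag{3}$$

where $E$ averages over $U$. In particular $Q[V]=P(v|z)$ and $Q[\emptyset]=1$. For acyclic graphs, (3) is the quantity $Q[S]$ of Tian and Pearl. A quantity is *identified at* a regular model if it has the same value in every regular model of $G$ with the same $Q[V]$.

Under feedback the nonprincipal minors matter as well. For $\varphi_i\in\Phi_i$, put $d\varphi_S=\bigwedge_{i\in S}d\varphi_i$. The coefficient of $dv_T$ in this form is $(d\varphi_S)_T=\det(\partial_k\varphi_i)_{i\in S,k\in T}$. Define

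$$\Omega[S]=E\,dF_S,\qquad\text{so that}\qquad Q[S]=\Omega[S]_S. \tag{4}$$

In products of forms indexed by disjoint sets, we include the fixed sign that makes $d\varphi_L\wedge d\varphi_R=d\varphi_{L\cup R}$.

A *matching* of $S$ to $T$ is a bijection $\sigma:S\to T$ with $\sigma(i)\in Pa(i)$ for all $i$. Let $\mathcal M(S)$ be the family of sets to which $S$ can be matched. Then $(d\varphi_S)_T=0$ unless $T\in\mathcal M(S)$.

For a form $\theta$ and a set $W$, write the terms of $\theta$ that contain every $dv_w$, $w\in W$, as $\alpha\wedge dv_W$. We denote by $\int_W\theta$ the result of integrating the coefficients of $\alpha$ over $v_W$.

**Lemma 1** *The following hold in every formal model, for every $C\subseteq V$.*

*(i) If $A$ is ancestral in $G_C$ and $W=C\setminus A$, then*

$$\int_W\Omega[C]=\Omega[A]. \tag{5}$$

*In particular, $\int Q[C]\,dv_W=Q[A]$.*

*(ii) If $L$ is a union of c-components of $G_C$ and $R=C\setminus L$, then*

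$$\Omega[C]=\Omega[L]\wedge\Omega[R]. \tag{6}$$

*In particular, with $\mathcal B=\{T\subseteq C: T\in\mathcal M(L),\ C\setminus T\in\mathcal M(R)\}$,*

$$Q[C](v;z_L,z_R)=\sum_{T\in\mathcal B}\pm\,\Omega[L]_T(v;z_L)\;\Omega[R]_{C\setminus T}(v;z_R). \tag{7}$$

*Proof:* (i) We first claim that $\int(d\varphi_W)_W\,dv_W=\prod_{w\in W}m(\varphi_w)$. If each $\varphi_w$ has mass 1 and is close to the coordinate function $v_w$, this follows from the change of variables above. Such functions span $\Phi_w$, and both sides are multilinear, so the claim holds in general.

Since $d\varphi_A$ involves neither $v_W$ nor $dv_W$, we obtain

$$\int_W d\varphi_C=\Big(\prod_{w\in W}m(\varphi_w)\Big)\,d\varphi_A. \tag{8}$$

Apply this to the $F_i$ and take expectations.

(ii) The forms $dF_L$ and $dF_R$ depend on disjoint sets of hidden variables, so they are independent. □

In an acyclic graph, (7) has the single term $Q[L]Q[R]$. With feedback it can have several, and we use the instruments to separate them.

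**Definition 1 (Complete instruments)** *A model has complete instruments if, for each $i$, every $\varphi\in\Phi_i$ is a limit of finite sums $\psi=\sum_{z_i}c(z_i)F_i(\cdot\,;z_i,U)$, in the sense that $E\|\psi-\varphi\|^n\to0$.*

The coefficients may be large and of either sign, so the instruments may be arbitrarily weak. For example, take $F_i=v_i+\sum_{k\ge1}\cos(k\pi z_i)\varphi_k(v,u)$. Let $\sum_k\sup_u\|\varphi_k\|$ be small, and let the $\varphi_k$ have dense span among the functions of mass 0. Taking Fourier coefficients in $z_i$ shows that Definition 1 holds.

The next condition is used only in Theorem 2.

**Definition 2 (Rank-faithfulness)** *A model is rank-faithful if, whenever a bidirected edge joins disjoint sets $L$ and $R$, the matrix $Q[L\cup R](v;z_L,z_R)$, with rows $z_L$ and columns $z_R$, has infinite rank at $v=(\frac12,\dots,\frac12)$.*

**Lemma 2** *Fix $G$, let the hidden variables be uniform on $[0,1]$, and use the distance $\max_i\sup_{z_i,u}\|F_i-F_i'\|$. The regular models form a nonempty open subset of a complete metric space. Those that have complete instruments and are rank-faithful contain a dense $G_\delta$ subset of it.*

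The proof is in the Appendix. This is the sense in which we use the word *generic*.

Nonprincipal minors can vanish on the boundary of the cube, so we measure them with weights. Let $b(t)=t(1-t)$. For $T\in\mathcal M(S)$ and $v\in(0,1)^V$, put

$$w_T(v)=\sum_{\sigma}\ \prod_{i:\sigma(i)\ne i}b(v_i),\qquad \hat\theta(v)=\big(\theta_T(v)/w_T(v)\big)_{T\in\mathcal M(S)},$$

where $\sigma$ ranges over the matchings of $S$ to $T$. If $\varphi\in\Phi_i$ and $k\ne i$, then $\partial_k\varphi$ vanishes at $v_i=0$ and at $v_i=1$. Hence $|\partial_k\varphi|\le2\|\varphi\|\,b(v_i)$. Expanding the determinants gives a constant $K$ such that

$$|\widehat{d\varphi_S}(v)|\le K\prod_{i\in S}\|\varphi_i\|\qquad\text{for all }v\in(0,1)^V. \tag{9}$$

**Lemma 3** *Let the instruments be complete, and let $S\subseteq V$.*

*(i) For any $\varphi_i\in\Phi_i$, $i\in S$, there is a sequence of finite sums*

$$\theta=\sum_{z_S}\Big(\prod_{i\in S}c_i(z_i)\Big)\Omega[S](\cdot\,;z_S),\qquad \sum_{z_i}c_i(z_i)=m(\varphi_i), \tag{10}$$

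*such that $\hat\theta\to\widehat{d\varphi_S}$ uniformly on $(0,1)^V$.*

*(ii) There are values $z^1,\dots,z^N$ of $Z_S$ and a constant $\gamma>0$ such that, for all $v\in(0,1)^V$ and $\nu\in\mathbb R^{\mathcal M(S)}$,*

$$\max_j\,|\langle\nu,\hat\Omega[S](v;z^j)\rangle|\ge\gamma|\nu|. \tag{11}$$

*Proof:* (i) Take $\psi_i\to\varphi_i$ as in Definition 1. The coefficients of $\psi_i$ sum to $m(\psi_i)$, which tends to $m(\varphi_i)$. Adding a vanishing multiple of one $F_i(\cdot\,;z_i,U)$ makes the sum exact. By multilinearity, $\theta=E\,d\psi_S$ has the form (10). Convergence follows from (9) and Hölder's inequality, replacing one factor at a time.

(ii) Let $\mathcal F$ be the finite set of forms $d\varphi_S$ in which each $\varphi_i$ is either $v_i$ or $b(v_i)v_k$ for a parent $k$ of $i$. We have

$$b(v_i)\,dv_k=d\big(b(v_i)v_k\big)-b'(v_i)v_k\,dv_i.$$

Multiply these identities along a matching, using $dv_i$ where $\sigma(i)=i$, and sum over the matchings to $T$ with suitable signs. This writes $w_T\,dv_T$ as a combination of members of $\mathcal F$ with bounded coefficient functions. So there is $\gamma_0>0$ with $\max_{\theta\in\mathcal F}|\langle\nu,\hat\theta(v)\rangle|\ge\gamma_0|\nu|$ for all $v$ and $\nu$.

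By (i), approximate each member of $\mathcal F$ within $\gamma_0/2$ by a sum (10). These sums involve finitely many values of $z_S$, and (11) follows. □

## 3 C-components

Consider the example of Section 1, with edges $1\to2\to3\to4$, $4\to3$ and $2\leftrightarrow4$. Its observed density is

$$P(v|z)=\big(\partial_1F_1\,\partial_3F_3\big)\,Q[\{2,4\}]-\big(\partial_1F_1\,\partial_4F_3\big)\,E\big[\partial_2F_2\,\partial_3F_4\big]. \tag{12}$$

Fix $v$, and view (12) as a matrix with rows $(z_2,z_4)$ and columns $(z_1,z_3)$. With complete instruments it has rank two. Its column space is observable and contains $Q[\{2,4\}]$. This leaves two unknown coefficients at each point $v$. The next lemma shows that normalization determines them all.

**Lemma 4** *Consider a regular model with complete instruments. Let $L$ be a union of c-components of $G_C$, and let $R=C\setminus L$. For $v\in(0,1)^V$, let $\mathrm{Col}(v)$ be the span of the functions $z_L\mapsto Q[C](v;z_L,z_R)$ as $z_R$ varies.*

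*(i) The functions $\Omega[L]_T(v;\cdot)$, $T\in\mathcal B$, form a basis of $\mathrm{Col}(v)$.*

*(ii) $Q[L]$ is the only bounded function $h(v;z_L)$, continuous in $v\in(0,1)^V$, such that*

$$h(v;\cdot)\in\mathrm{Col}(v)\ \text{ for all }v,\qquad \int h\,dv_L=1\ \text{ for all }v_{V\setminus L},z_L. \tag{13}$$

*Proof:* (i) By (11), the functions $\Omega[L]_T(v;\cdot)$, $T\in\mathcal B$, are linearly independent. So are the functions $\Omega[R]_{C\setminus T}(v;\cdot)$. The claim follows from (7).

(ii) Since $L\in\mathcal B$, the density $Q[L]$ satisfies (13). Let $h$ be any function with the stated properties. By (i),

$$h(v;z_L)=\sum_T\mu_T(v)\,\Omega[L]_T(v;z_L),$$

where $\mu_T=0$ for $T\notin\mathcal B$. Apply (11) with $\nu_T=\mu_T(v)w_T(v)$. It shows that the functions $\mu_Tw_T$ are bounded. It also shows that $\mu$ solves a finite linear system of full column rank with continuous coefficients, so $\mu$ is continuous.

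For a sum $\theta$ of the form (10) with $S=L$, normalization of $h$ gives $\int\sum_T\mu_T\theta_T\,dv_L=\prod_i m(\varphi_i)$. Since the $\mu_Tw_T$ are bounded, we may pass to the limit in Lemma 3(i). Thus

$$\int\sum_T\mu_T\,(d\varphi_L)_T\,dv_L=\prod_{i\in L}m(\varphi_i)\qquad\text{for all }\varphi_i\in\Phi_i. \tag{14}$$

We now choose test functions that isolate one coefficient at one point. Fix $a\in(0,1)^V$ and $T\in\mathcal B$, and set $v_{V\setminus L}=a_{V\setminus L}$. Choose a matching $\sigma$ of $L$ to $T$, and replace each of its cycles by the identity. The result is still a matching to $T$.

Call $i$ *moved* if $\sigma(i)\ne i$. If $i$ is moved, then $\sigma(i)$ is either moved or outside $L$, and iterating $\sigma$ eventually leaves $L$. We can therefore choose widths $\delta_i\to0$, $i\in L$, such that $\delta_{\sigma(i)}/\delta_i\to0$ whenever $i$ is moved and $\sigma(i)\in L$.

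Let $g_i$ be a smooth probability density supported within $\delta_i$ of $a_i$, with $\int|g_i'|=O(1/\delta_i)$. Put

$$\varphi_i=\begin{cases}g_i(v_i)\,(v_{\sigma(i)}-a_{\sigma(i)})&\text{if $i$ is moved,}\\[2pt] \int_0^{v_i}g_i(t)\,dt&\text{otherwise.}\end{cases}$$

For moved $i$,

$$d\varphi_i=g_i(v_i)\,dv_{\sigma(i)}+g_i'(v_i)(v_{\sigma(i)}-a_{\sigma(i)})\,dv_i.$$

Expand $d\varphi_L$ accordingly. Every term is supported where $|v_j-a_j|\le\delta_j$ for all $j\in L$, and $\mu$ is bounded there.

Consider a term that uses the second summand for some $i$. It is zero if $\sigma(i)\notin L$. Otherwise it contributes $O(\delta_{\sigma(i)}/\delta_i)$ to (14). The only remaining term is $\pm\prod_ig_i(v_i)\,dv_T$. Hence the left side of (14) tends to $\pm\mu_T(a)$.

If $T=L$, nothing is moved, the sign is positive, and the right side of (14) is 1. If $T\ne L$, some $\varphi_i$ has mass 0 and the right side is 0. So $\mu_L=1$, all other coefficients vanish, and $h=Q[L]$. □

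Condition (13) refers only to $Q[C]$ and $L$. It can be applied without knowing any directed edge.

## 4 Finding Constraints

### 4.1 Example

In (12), Lemma 4 recovers $Q[\{2,4\}]$. The set $\{4\}$ is ancestral in $G_{\{2,4\}}$, so Lemma 1 gives

$$\int Q[\{2,4\}]\,dv_2=Q[\{4\}](v_3,v_4;z_4). \tag{15}$$

This identifies the effect of $V_3$ on $V_4$, although each causes the other. It also says that the left side does not vary with $v_1$, which is the feedback version of constraint (1).

If we add the edge $1\to4$, formula (12) and its rank are unchanged. The same steps recover $Q[\{4\}]$, which now varies with $v_1$. So (15) distinguishes the two graphs.

### 4.2 The general procedure

Starting from $C=V$, apply the following steps in any order.

(A1) Replace $C$ by an ancestral set $A$ of $G_C$, and obtain $Q[A]$ by integration.

(A2) Replace $C$ by a union $L$ of c-components of $G_C$, and obtain $Q[L]$ from (13).

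We call the resulting sets *reachable*, adapting a term of Evans and Richardson (2019). On the graph these are the steps of Tian and Pearl, and (A2) is free to cut through a loop. Each use of (A2) gives the constraint $\dim\mathrm{Col}(v)\le|\mathcal B|$. Each reachable $C$ gives the constraint that $Q[C]$ depends only on $v_{Pa(C)}$ and $z_C$.

**Theorem 1** *At a regular model with complete instruments, $Q[C]$ is identified for every reachable $C$. For $k\notin C$, it depends on $v_k$ if and only if $k\in Pa(C)$. Consequently, if deleting some directed edges makes $Pa(C)$ smaller, then no regular model of the resulting graph generates the observed distribution.*

*Proof:* Let a second regular model of $G$, marked by primes, satisfy $Q'[V]=Q[V]$. Its instruments need not be complete. We show that both steps preserve the equality $Q'[C]=Q[C]$.

For (A1) this is Lemma 1(i). For (A2), formula (7) in the second model places $\mathrm{Col}(v)$ inside the span of the $|\mathcal B|$ functions $\Omega'[L]_T(v;\cdot)$. By Lemma 4(i), $\mathrm{Col}(v)$ has dimension $|\mathcal B|$, so the two spaces are equal. Thus the bounded continuous density $Q'[L]$ satisfies (13). Lemma 4(ii) gives $Q'[L]=Q[L]$ on the open cube, and by continuity everywhere.

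By (3), $Q[C]$ does not depend on $v_k$ for $k\notin Pa(C)$. Suppose that $k\notin C$ is a parent of $i\in C$. Take $\varphi_i=b(v_i)v_k$, and $\varphi_j=v_j$ for the other $j\in C$. Then $(d\varphi_C)_C=b'(v_i)v_k$ depends on $v_k$. By Lemma 3(i), so does $Q[C](\cdot\,;z_C)$ for some $z_C$.

The last claim follows because a model of a subgraph is also a model of $G$. □

### 4.3 Recovering the structure

The admissible steps can themselves be read from the distribution.

**Theorem 2** *Let two regular, rank-faithful models with complete instruments, on graphs $G$ and $G'$, have the same $Q[V]$. Then $G$ and $G'$ have the same reachable sets. For each such set $C$, they have the same $Q[C]$, the same $Pa(C)$, and the same c-components within $C$.*

*Proof:* Suppose that $C$ is reachable in both graphs, with the same $Q[C]$. We show that $Q[C]$ determines the steps available from $C$ and their results. The theorem then follows by induction, with Theorem 1 supplying $Pa(C)$.

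By (7) and rank-faithfulness, $L$ is a union of c-components if and only if $Q[C](v;z_L,z_{C\setminus L})$ has finite rank at the center of the cube. In that case (13) determines $Q[L]$.

Next, $A$ is ancestral if and only if $\int Q[C]\,dv_{C\setminus A}$ does not depend on $z_{C\setminus A}$. One direction is Lemma 1(i). For the other, let $k\in C\setminus A$ be a parent of $i\in A$, and suppose that the integral does not depend on $z_k$. Take $\varphi_k=b(v_k)$, $\varphi_i=b(v_i)v_k$, and $\varphi_j=v_j$ otherwise. In (10) the coefficients $c_k$ sum to zero, so Lemma 3(i) gives $\int(d\varphi_C)_C\,dv_{C\setminus A}=0$. But this integral equals $b'(v_i)\int_0^1t\,b'(t)\,dt=-b'(v_i)/6$, a contradiction. □

In particular, the parents of $i$ are determined whenever $\{i\}$ is reachable. If no variable has a parent in its own c-component, then every subset of a c-component is reachable. In that case the distribution determines every directed and bidirected edge, including the orientation of every loop.

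## 5 Completeness

### 5.1 Perturbing a model

A *term* on a c-connected set $H$ is a family $\varphi_i(v;z_i,u)$, $i\in H$, that meets the conditions placed on the $F_i$ in a formal model, except that each $\varphi_i$ has mass 0.

**Lemma 5** *Let $\varphi^1,\dots,\varphi^N$ be terms on sets $H_1,\dots,H_N$, any two of which intersect. For every formal model and every $t>0$, there is a formal model of the same graph such that, for all $D\subseteq V$,*

$$\Omega'[D]=\Omega[D]+t\sum_{a:H_a\subseteq D}E\big[d\varphi^a_{H_a}\wedge dF_{D\setminus H_a}\big]. \tag{16}$$

*If the first model is regular and $t$ is small, the second is regular.*

*Proof:* Choose a bidirected spanning tree of each $H_a$. For every edge of every tree, draw a new independent uniform sign, and append it to a common hidden parent of the two endpoints. Let $s_i^a$ be the product of the signs at $i$ in tree $a$, and put

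$$F_i'=F_i+\sum_{a:i\in H_a}t^{1/|H_a|}\,s_i^a\,\varphi_i^a.$$

Expand $dF'_D$ by multilinearity. In a given product, let $I_a$ be the set of indices that use term $a$. If $I_a$ is a nonempty proper subset of $H_a$, some edge of tree $a$ has exactly one endpoint in $I_a$, and the product has mean zero. If $I_a=H_a$, the signs of tree $a$ multiply to 1.

The $I_a$ are disjoint and the $H_a$ intersect, so $I_a=H_a$ holds for at most one $a$. This gives (16). Finally, regularity is preserved by uniformly small changes. □

Lemma 5 realizes only products in which every factor has mass 0. The next lemma removes the mass of a factor by using one of its children.

**Lemma 6** *Let $S\subseteq H$, and suppose that every variable in $H\setminus S$ has a directed path to $S$ in $G_H$. Let $\varphi_i\in\Phi_i$ have mass 0 for $i\in S$ and mass 1 for $i\in H\setminus S$. Then $d\varphi_H$ is a finite sum of forms $d\varphi_H^a$ in which every $\varphi_i^a\in\Phi_i$ has mass 0. Each $\varphi_i^a$ is $\varphi_i$ or $\varphi_i-1$, multiplied by a smooth function that does not depend on the choice of the $\varphi$'s.*

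*Proof:* Choose smooth functions $\chi_0,\chi_1,\kappa_0,\kappa_1$ on $[0,1]$ such that $\chi_0+\chi_1=1$ and:

- $\chi_0=0$ on $[\frac23,1]$, $\kappa_0=1$ on $[0,\frac23]$, and $\kappa_0(1)=0$;
- $\chi_1=0$ on $[0,\frac13]$, $\kappa_1=1$ on $[\frac13,1]$, and $\kappa_1(0)=0$.

Suppose that $i\to j$, that $\varphi\in\Phi_i$ has mass 1, and that $\psi\in\Phi_j$ has mass 0. With all four cutoffs evaluated at $v_i$,

$$d\varphi\wedge d\psi=d(\kappa_0\varphi)\wedge d(\chi_0\psi)+d\big(\kappa_1(\varphi-1)\big)\wedge d(\chi_1\psi). \tag{17}$$

Indeed, in each summand the first factor equals $d\varphi$ wherever the second is nonzero.

The functions $\kappa_0\varphi$ and $\kappa_1(\varphi-1)$ lie in $\Phi_i$ and have mass 0. Since $i$ is a parent of $j$, the functions $\chi_0\psi$ and $\chi_1\psi$ lie in $\Phi_j$, and they also have mass 0.

Now process the variables of $H\setminus S$ in order of increasing directed distance to $S$. For each one, apply (17) in every summand, using a child that is closer to $S$. □

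### 5.2 Factors and causal effects

Let $S$ be c-connected. Starting from $C=V$, alternately replace $C$ by the c-component of $G_C$ containing $S$, and by the ancestors of $S$ in $G_C$, including $S$. This stabilizes in at most $n$ rounds, at a reachable set $H$. The set $H$ is c-connected, and every member of $H\setminus S$ has a directed path to $S$ in $G_H$.

Neither (A1) nor (A2) can remove a member of $H$ while keeping $S$. So $S$ is reachable if and only if $H=S$, which can be checked in polynomial time. When $H\ne S$, the pair is the cyclic analogue of a hedge [Shpitser and Pearl, 2006].

**Theorem 3** *Let $S$ be c-connected. At a regular model with complete instruments, $Q[S]$ is identified if and only if $S$ is reachable. If $S$ is not reachable, then $Q[S]$ is not identified at any regular model.*

*Proof:* By Theorem 1, only the last statement needs proof. Let $H\ne S$ be as above. For $i\in S$, choose any $\varphi_i\in\Phi_i$ of mass 0, not depending on $z$ or $u$.

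Apply Lemma 6 to $d\varphi_S\wedge dF_{H\setminus S}$ for each $z$ and $u$. The $i$th factor of each summand depends on $(z,u)$ only through $F_i$, so the summands define terms on $H$. Negate one factor in each of them. Apply Lemma 5 to these terms together with the term $(\varphi_i)_{i\in S}$ on $S$. For small $t$ we obtain a regular model with

$$\Omega'[D]=\begin{cases}\Omega[D]&\text{if }H\subseteq D,\\ \Omega[D]+t\,d\varphi_S\wedge\Omega[D\setminus S]&\text{if }S\subseteq D,\ H\not\subseteq D.\end{cases} \tag{18}$$

Thus $Q'[V]=Q[V]$. With $\varphi_i=b(v_i)$, we have $Q'[S]-Q[S]=t\prod_{i\in S}b'(v_i)$, which is not identically zero. □

Now let $X$ and $Y$ be disjoint subsets of $V$, and let $D$ consist of $Y$ and its ancestors in $G_{V\setminus X}$. By Lemma 1(i), the effect of $X$ on $Y$ is

$$P_x(y|z)=\int Q[D]\,dv_{D\setminus Y}. \tag{19}$$

The *blocks* of $G_D$ are obtained by repeatedly merging c-components that meet a common directed cycle of $G_D$. They are the consolidated districts of Forré and Mooij (2019).

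**Theorem 4** *Consider a regular model with complete instruments.*

*(i) If some c-component of $G_D$ is not reachable, then $P_x(y|z)$ is not identified.*

*(ii) Suppose that each block of $G_D$ either is reachable, or has no bidirected edge and has all its singletons reachable. Then $P_x(y|z)$ is identified.*

*In particular, suppose that each block is a single c-component or has no bidirected edge. Then the effect is identified if and only if every c-component of $G_D$ is reachable.*

*Proof:* (i) Let $S$ be such a c-component. The set $H$ is c-connected and strictly contains $S$, so $H\not\subseteq D$. Suppose that the effect is identified. By (18) and (19),

$$\int\big(d\varphi_S\wedge\Omega[D\setminus S]\big)_D\,dv_{D\setminus Y}=0$$

for all $z$ and all $\varphi_i$, $i\in S$, of mass 0. Lemma 3(i), applied to $D\setminus S$, then gives $\int(d\varphi_D)_D\,dv_{D\setminus Y}=0$ whenever all factors have mass 0.

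By Lemma 6, applied to $Y\subseteq D$, the same holds when $\varphi_i=b(v_i)$ on $Y$ and $\varphi_i=v_i$ on $D\setminus Y$. But in that case the integral is $\prod_{i\in Y}b'(v_i)$, a contradiction.

(ii) The determinant in (3) factors over the strongly connected components of $G_D$, and different blocks share no hidden parent. Hence $Q[D]=\prod_BQ[B]$ over the blocks $B$. Theorem 1 covers the reachable blocks.

If $B$ has no bidirected edge, the rows of its determinant are independent. Then $Q[B]=\det(\partial_k\bar F_i)_{i,k\in B}$, where $\bar F_i=EF_i$. Each $\bar F_i$ is the distribution function of $Q[\{i\}]$, which is identified by Theorem 1. □

The last statement of the theorem covers every intervention for which $G_D$ is acyclic, whatever loops generated the data. It also covers every effect in a model without confounding. Part (ii) includes every case in which the algorithm of Forré and Mooij (2019) succeeds, since that algorithm's steps are special cases of (A1) and (A2).

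Some condition on the blocks is needed. Consider the graph

$$1\to3\to4\to1,\quad 4\to2,\quad 5\to3,\quad 6\to2,\qquad 1\leftrightarrow2\leftrightarrow5\leftrightarrow6\leftrightarrow3,$$

with $X=\{5,6\}$ and $Y=D=\{1,2,3,4\}$. The c-components of $G$ are $\{4\}$ and $H=\{1,2,3,5,6\}$. Those of $G_D$ are $\{1,2\}$, $\{3\}$ and $\{4\}$. All three are reachable, the first two through the ancestral sets $\{1,2,6\}$ and $\{1,3,5\}$ of $G_H$. Yet the effect is not identified at any regular model with complete instruments.

To see this, write $b_i=b(v_i)$. The form

$$\eta=d(v_4b_1)\wedge db_2-db_1\wedge d(v_4b_2)=dv_4\wedge d(b_1b_2)$$

comes from two terms on $\{1,2\}$. By Lemma 6, the form $-\eta\wedge d(F_3-v_3)\wedge dF_5\wedge dF_6$ comes from terms on $H$. Apply Lemma 5 to all these terms. The change in $\Omega[V]$ is

$$t\,E\big[\eta\wedge dv_3\wedge dF_4\wedge dF_5\wedge dF_6\big].$$

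This is zero, because $F_4$ depends on $v$ only through $v_3$ and $v_4$.

The change in $\Omega[D]$ is $t\,\eta\wedge\Omega[\{3,4\}]$. The coefficient of $dv_D$ in $\eta\wedge d(b_3v_1)\wedge d(b_4v_3)$ is $\pm b_1b'(v_2)b_3b_4$, which is not identically zero. By Lemma 3(i), $Q[D]$ therefore changes for some $z$.

### 5.3 Equality constraints

Tian and Pearl closed their paper by asking whether their procedure finds all functional constraints. We now take up this question for feedback models.

Fix a finite set of values for each instrument. A *polynomial constraint* is a polynomial equation among finitely many numbers $\int Q[V](v;z)\,d\lambda(v)$, where $z$ takes these values and $\lambda$ is a finite measure. These numbers include values of the density and probabilities of events.

Let $\mathcal W[C]$ be the linear span of the forms $d\varphi_C$ with $\varphi_i\in\Phi_i$. This space is determined by the directed edges alone. Membership in it replaces the acyclic requirement that a factor depend only on its parents.

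A *nested family* assigns a form $\Theta[C](\cdot\,;z_C)\in\mathcal W[C]$ to each reachable $C$ and each of the fixed values $z_C$. We require that $\Theta[\emptyset]=1$, and that (5) and (6) hold for $\Theta$ at every reachable $C$. No hidden variable appears in this definition.

**Theorem 5** *A polynomial constraint holds in every regular model of $G$ if and only if it is satisfied by $\Theta[V]_V$ for every nested family $\Theta$.*

*Proof:* (If) By Lemma 1, a formal model with finite-valued hidden variables defines a nested family. Given a regular model, take conditional expectations of the $F_i$ with respect to finite partitions of the ranges of the hidden variables. This gives such formal models. At the fixed instrument values, they can be chosen to converge in the sense of Definition 1. Their functions $Q[V]$ converge uniformly by (9), so the constraint passes to the limit.

(Only if) We first prove a claim. Call a strongly connected component $W$ of $G_C$ *terminal* if no directed edge of $G_C$ leaves it. The claim is that if $\theta\in\mathcal W[C]$ and $\int_W\theta=0$ for every terminal $W$, then $\theta$ is a sum of products whose factors all have mass 0.

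Define $\pi_W\theta=(\int_W\theta)\wedge dv_W$. By (8), $\pi_W$ acts on $d\varphi_C$ by replacing each $\varphi_w$, $w\in W$, with $m(\varphi_w)v_w$. By hypothesis, $\theta=\prod_W(1-\pi_W)\theta$. Expand $\theta$ into products in which each factor is either $v_i$ or has mass 0. The operator $\prod_W(1-\pi_W)$ keeps only those products that have a factor of mass 0 in every terminal $W$. In such a product, every other variable has a directed path to a factor of mass 0. Lemma 6 proves the claim.

Now let $\Theta$ be a nested family. We construct a formal model with finite-valued hidden variables such that $\Omega[C]=\Theta[C]$ for all reachable $C$. Start with $F_i=v_i$, and treat the nonempty reachable sets in order of increasing size.

If $C$ is not c-connected, the equality follows from (6) and the equality on smaller sets.

If $C$ is c-connected, then for each $z_C$ the difference $\Theta[C]-\Omega[C]$ meets the hypothesis of the claim, by (5) and the equality on smaller sets. Write it as a sum of products with factors of mass 0. Multiply the $i$th factor by a continuous function of $z_i$ that is 1 at the given value and 0 at the other fixed values. This yields finitely many terms on $C$. Lemma 5 with $t=1$ then makes $\Omega[C]=\Theta[C]$. It changes $\Omega[D]$ only for $D\supseteq C$, so the earlier equalities are preserved.

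Let $F$ be the resulting formal model, and put $F_i^s=v_i+s(F_i-v_i)$. For small $s$ this model is regular, so it satisfies the constraint. The constraint, evaluated at $F^s$, is a polynomial equation in $s$. It therefore also holds at $s=1$, where $Q[V]=\Theta[V]_V$. □

Nested families depend on the hidden variables only through the bidirected edges. So the polynomial constraints are unchanged if each confounder is replaced by separate confounders for each pair of its children. This extends Tian and Pearl's reduction to semi-Markovian models to feedback systems with hidden roots.

## 6 Conclusion

Under feedback, the c-component factorization becomes a product of differential forms. With complete instruments the factors can still be separated, and the Tian–Pearl operations determine exactly which factors of confounded sets are identified. This gives Verma constraints, causal effects and edge orientations inside loops, under arbitrary hidden confounding.

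The identification results assume bounded variables, regular equations, and an instrument with infinitely many values for each equation. They do not address estimation from finite samples. Theorem 4 also leaves one case undecided: a block that is not reachable, contains a bidirected edge, and consists of several reachable c-components. The example in Section 5.2 shows that the acyclic criterion can fail there, and we do not have a complete criterion to replace it.

## Appendix: Proof of Lemma 2

The formal models form a closed affine subspace of a Banach space. Regularity is an open condition, and the model $F_i=v_i$ is regular. By Baire's theorem, it suffices to show that each of the two properties holds on a countable intersection of dense open sets of formal models.

*Complete instruments.* The space $\Phi_i$ is separable. Fix $\varphi$ in a countable dense subset, and an integer $N\ge1$. The models in which some finite sum $\psi$ satisfies $E\|\psi-\varphi\|^n<1/N$ form an open set.

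To see that this set is dense, take any model and $\delta>0$. Choose $\zeta\ne\zeta'$ with $\sup_u\|F_i(\zeta)-F_i(\zeta')\|<\delta$, where only the instrument argument is shown. Let $\tau:[0,1]\to[0,1]$ be continuous, with $\tau(\zeta)=0$ and $\tau(\zeta')=1$. Add to $F_i$ the function

$$\tau(z_i)\Big[\big(1-\delta\,m(\varphi)\big)F_i(\zeta)+\delta\varphi-F_i(\zeta')\Big].$$

It has mass 0 and norm $O(\delta)$. In the new model, $\varphi$ is exactly a linear combination of $F_i(\zeta)$ and $F_i(\zeta')$.

*Rank-faithfulness.* Fix disjoint sets $L\ni i$ and $R\ni j$, a common hidden parent $U_0$ of $i$ and $j$, and distinct points $\zeta_1,\dots,\zeta_N$ of $[0,1]$. Consider the $N\times N$ matrix of values of $Q[L\cup R]$ at the center of the cube, with $z_i$ and $z_j$ ranging over these points and the other instruments set to 0. Its determinant is a continuous polynomial function of the model. If it is nonzero at one formal model, then it is nonzero on a dense open set, as one sees by restricting to lines through that model.

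To exhibit such a model, take a smooth $g$ with $g(0)=g(1)=0$ and $g'(\frac12)=1$. Let $h(\zeta_a,\cdot)$ be the indicator of the $a$th of $N$ equal subintervals of $[0,1]$, and extend $h$ piecewise linearly in its first argument. Put

$$F_k=v_k+g(v_k)\big(h(z_k,U_0)-1\big)\quad\text{for }k=i,j,\qquad F_k=v_k\quad\text{otherwise.}$$

The matrix is then $1/N$ times the identity. Intersecting over all $N$, $L$ and $R$ completes the proof. □
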